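# Resolution and Noise Amplification in Federated Multimodal Tomography with Unequal Angle Counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ tomographic images that are coupled by one linear constraint and scanned at separate instruments, each with its own number of equispaced angles. A subtractive algorithm gives the exact joint resolution. With at most $M$ angles per instrument, the best resolution is $M+\lfloor M/(2^{N-1}-1)\rfloor$, compared with $M$ for a shared scan and $M+\lfloor M/(N-1)\rfloor$ for arbitrary angles. We then determine the cost in stability of nearly minimal sampling. For scans of comparable size with a common starting angle and relative redundancy $\epsilon$, the least worst-case amplification of the noise variance has order $\epsilon^{-\beta_N}$, where $\beta_N=1+1/(2^{\lceil N/2\rceil}-1)$. The proof rests on a sharp spectral gap bound for a family of trees in the free group.

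## 1. Introduction

Byeon, Ryu, Di and Kim [5] reconstruct $N-1$ X-ray fluorescence (XRF) images jointly with an X-ray transmission (XRT) image, which is a known linear combination of them. Their agents work at different instruments, yet all use the same Radon matrix. Without noise, the XRT sinogram is then a combination of the XRF sinograms and says nothing new about the elements.

Separate instruments need not use the same number of angles. We ask how much resolution the multimodality constraint adds when they do not, and how stably it can be recovered.

### 1.1. Problem statement

Let $R_\theta$ be the Radon projection at angle $\theta\in\mathbb R/\pi\mathbb Z$ of a function on the unit disc. For $N\ge2$ and $c_1,\dots,c_{N-1}>0$, consider

$$
\min_{w\ge0}\ \sum_{i=1}^N\sum_{\theta\in\Theta_i}\|R_\theta w_i-b_{i,\theta}\|^2
\quad\text{s.t.}\quad w_N=\sum_{i=1}^{N-1}c_iw_i. \tag{1.1}
$$

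This is a continuous version of the model in [5], with one finite angle set per agent. We call $(\Theta_i)$ a *scan*, with *counts* $m_i=|\Theta_i|\ge1$. It is *equispaced* if $\Theta_i=\{\theta_i+\pi j/m_i:0\le j<m_i\}$, and *aligned* if in addition every $\theta_i=0$.

We seek two quantities, defined precisely in §2. The *resolution* $d$ is the number of polynomial degrees that the data determine. The *noise amplification* $K_n$ measures how stably the first $n$ degrees are determined.

### 1.2. Related literature

For a single image, any $M$ angles give resolution $M$ [13, 16]. The closest multichannel result is the vector sampling expansion of Seidner and Feder [18]. They show that equal uniform rates attain the minimal total rate only if the number of channels is a multiple of the number of unknown signals, and that unequal rates can avoid this obstruction. Unequal bandwidths are treated in [10]. Removing one sampling lattice at a time by division, as we do in Lemma 3.1, is a known device for unions of lattices [2].

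Our algorithm is the fully subtractive algorithm, extended to carry phases. It appears in percolation [15], in the Fine–Wilf theorem for several periods [6, 11, 19], and in the connectedness of thin discrete planes [3]. The aligned case of Theorem 3.2 amounts to the component counts of the Fine–Wilf theory. The trees in §3.4 are free-group versions of the patterns in [3, 8, 9], and we count their turns as one does for train tracks [4].

These combinatorial works concern connectivity, whereas stability requires a spectral gap. To our knowledge, the optimal resolution in Theorem 3.4 and the exponents in Proposition 3.10 and Theorem 3.12 are new.

### 1.3. Contributions

- *Exact resolution.* We compute the null space of (1.1) in every degree, for all counts and starting angles. Asymptotically no projection is wasted precisely along the Rauzy gasket.
- *Optimal counts.* We find the largest resolution attainable with at most $M$ angles per agent. For equispaced scans, the relative gain from multimodality is exponentially small in $N$.
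- *Sharp stability.* For every $N$, we prove matching upper and lower bounds of order $\epsilon^{-\beta_N}$ on the best noise amplification of aligned scans with comparable counts. For the four modalities of [5], the exponent is $4/3$.

### 1.4. Notation and organization of the paper

For a nonnegative vector, $|m|$ is the sum of its entries, and for a graph, $|X|$ is its number of vertices. The norm of a polynomial is the Euclidean norm of its coefficients. A polynomial of degree less than $r\le0$ is zero. We write $e_i$ for a coordinate vector and $\mathbf 1$ for the all-ones vector. The matrix $L_i=I+(\mathbf 1-e_i)e_i^\top$ adds the $i$th entry of a vector to all other entries. Constants in $\lesssim$, $\asymp$ and $O(1)$ depend only on $N$, $c$ and the balance parameter $\kappa$ of §3.4.

Section 2 reduces the model to polynomials, §3 contains the results, §4 gives examples, and §5 concludes. Four lemmas are proved in the appendices.

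## 2. Mathematical Model

We give projections the norm $\|p\|^2=\int_{-1}^1|p(s)|^2(1-s^2)^{-1/2}ds$. The Zernike polynomials $Z_{k,l}$, $0\le l\le k$, of degree $k$ form an orthonormal basis of $L^2$ on the disc. They satisfy [7, 14, 16]

$$
R_\theta Z_{k,l}(s)=\frac{2}{\sqrt{\pi(k+1)}}\sqrt{1-s^2}\,U_k(s)\,e^{\mathrm i(2l-k)\theta},
$$

where $U_k$ is the Chebyshev polynomial of the second kind. With $P_kf(z)=\sum_l\langle f,Z_{k,l}\rangle z^l$, orthogonality of the $U_k$ gives

$$
\|R_\theta f\|^2=\sum_{k\ge0}\frac{2}{k+1}\,|P_kf(e^{2\mathrm i\theta})|^2. \tag{2.1}
$$

A *ghost* is a tuple $f$ with $f_N=\sum_{i<N}c_if_i$ and $R_\theta f_i=0$ for all $i$ and $\theta\in\Theta_i$. The *resolution* $d$ is the largest $n$ such that all components of all ghosts are orthogonal to the polynomials of degree less than $n$.

With noise-free data, all solutions of (1.1) therefore share their moments of order less than $d$. If the true images are bounded away from zero, this is sharp despite the constraint $w\ge0$: one can add a small polynomial ghost of degree $d$, which exists by the next lemma.

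Set $F_i(z)=\prod_{\theta\in\Theta_i}(z-e^{2\mathrm i\theta})$. On tuples of polynomials with $\deg h_i<n-m_i$, define

$$
\partial_nh=\sum_iF_ih_i,\qquad \mathcal S_n=\ker\partial_n .
$$

**Lemma 2.1.** *The ghost space is the orthogonal sum of its parts of Zernike degree $k\ge0$, and the $k$th part has dimension $\dim\mathcal S_{k+1}$. Hence $d=\max\{n:\mathcal S_n=0\}$.*

*Proof.* Put $p_i=c_iP_kf_i$ for $i<N$ and $p_N=-P_kf_N$. By (2.1), $f$ is a ghost exactly when, for every $k$, $\sum_ip_i=0$ and $F_i$ divides $p_i$. The ghost space is closed under conjugation, so real and complex images give the same dimensions. Finally, $\mathcal S_n\subseteq\mathcal S_{n+1}$. ∎

Since $\partial_d$ is injective and takes values in a space of dimension $d$, every set $A$ of agents satisfies

$$
\sum_{i\in A}(d-m_i)\le d. \tag{2.2}
$$

In particular, $(N-1)d\le|m|$.

Let $\Theta^n$ be a set of $n$ equispaced angles. We define

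$$
K_n=\sup_f\frac{\sum_i\sum_{\theta\in\Theta^n}\|R_\theta f_i\|^2}{\sum_i\sum_{\theta\in\Theta_i}\|R_\theta f_i\|^2},
$$

where $f\ne0$ ranges over tuples of polynomial images of degree less than $n$ that satisfy the linear constraint. Thus $K_n<\infty$ exactly when $n\le d$. For linear least squares under white noise, $K_n$ is the largest factor by which the variance of a linear functional exceeds its variance when every agent scans $\Theta^n$.

## 3. Resolution and Stability of Federated Scans

For an equispaced scan, $F_i=z^{m_i}-\alpha_i$ with *phase* $\alpha_i=e^{2\mathrm im_i\theta_i}$. We write $\mathcal S_n(m,\alpha)$ and allow zero counts in intermediate steps. In that case too we set $d=\max\{n:\mathcal S_n=0\}$, and (2.2) remains valid.

### 3.1. Proposed Algorithm

Suppose that $m_i\ge1$ is a smallest count. The *reduction with pivot $i$* keeps $(m_i,\alpha_i)$ and sets

$$
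m_j'=m_j-m_i,\qquad \alpha_j'=\alpha_j/\alpha_i\qquad(j\ne i).
$$

Thus $m=L_im'$.

**Lemma 3.1.** *For every $n$, $\mathcal S_n(m,\alpha)\cong\mathcal S_{n-m_i}(m',\alpha')$.*

*Proof.* For $j\ne i$ we have $F_j=z^{m_j-m_i}F_i+\alpha_iF_j'$. The invertible substitution

$$
h_i'=h_i+\sum_{j\ne i}z^{m_j-m_i}h_j,\qquad h_j'=\alpha_ih_j
$$

preserves the degree bounds. It turns $\partial_nh=0$ into $F_ih_i'=-\sum_{j\ne i}F_j'h_j'$. The right side has degree less than $n-m_i$, which forces $\deg h_i'<n-2m_i$. These are the conditions that define $\mathcal S_{n-m_i}(m',\alpha')$. ∎

**Algorithm 3.1** (cutoffs of an equispaced scan). Set $s\gets0$. While at least two agents remain, choose an agent $i$ with the smallest count.

1. If $m_i>0$, set $s\gets s+m_i$ and reduce with pivot $i$.
2. If $m_i=0$ and $\alpha_i=1$, output $s$ and delete agent $i$.
3. If $m_i=0$ and $\alpha_i\ne1$, output $s+m_j$ for each remaining $j\ne i$ and stop.

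**Theorem 3.2.** *Algorithm 3.1 outputs $N-1$ numbers $d_1,\dots,d_{N-1}$. The ghosts of degree $k$ form a space of dimension $\sum_l\max\{k+1-d_l,0\}$, and $d=\min_ld_l$.*

*Proof.* Step 1 decreases $|m|$ and step 2 removes an agent, so the algorithm terminates. Lemma 3.1 accounts for step 1. In step 2, $F_i=0$, so $h_i$ is free and contributes $\max\{n-s,0\}$ dimensions to $\mathcal S_n$. In step 3, $F_i$ is a nonzero constant, so the other $h_j$ are free and determine $h_i$. Some count always stays positive, so a single remaining agent has $F_i\ne0$ and contributes nothing. Now apply Lemma 2.1. ∎

### 3.2. Relation of the algorithm to the Rauzy gasket

For a word $v=i_1\cdots i_r$ in the letters $1,\dots,N$, write $L_v=L_{i_r}\cdots L_{i_1}$. Define

$$
Q=\{\mu\ge0:(N-1)\max_i\mu_i\le|\mu|\},\qquad
\Gamma=\bigcap_{r\ge0}\ \bigcup_{v\text{ of length }r}L_vQ .
$$

In the coordinates $a_i=|\mu|/(N-1)-\mu_i$, the cone $Q$ is the nonnegative orthant and $L_i$ replaces $a_i$ by $\sum_ja_j$. Hence $L_iQ\subseteq Q$, $\Gamma=\bigcup_iL_i\Gamma$, and $\Gamma$ is the cone over the Rauzy gasket [1]. For $N=3$, the gasket has zero area [12] and Hausdorff dimension at most $1.7415$ [17].

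**Proposition 3.3.** *Let $\mu>0$ with $|\mu|=1$. There are equispaced scans with $m/|m|\to\mu$ and $(N-1)d/|m|\to1$ if and only if $\mu\in\Gamma$.*

*Proof.* By Lemma 3.1, reductions preserve the waste $W=|m|-(N-1)d$. Applying (2.2) to all agents but $j$ gives

$$
(N-1)m_j\le|m|+(N-2)W,
$$

and this holds after every reduction as well.

Suppose $W/|m|\to0$, and fix $r$. Perform $r$ reductions, treating a pivot of count zero as the identity. Along a subsequence the pivots are the same. The displayed inequality then gives $L_v^{-1}\mu\in Q$ in the limit, for some $v$ of length $r$.

Conversely, let $\mu\in\Gamma$. There are $\mu^r\in Q$ with $\mu^0=\mu$ and $\mu^r=L_{i_r}\mu^{r+1}$. A vector of $Q$ whose $i$th entry vanishes is a multiple of $\mathbf 1-e_i$.

If some $\mu^r$ has a zero entry, take the first one. Then $\mu$ is proportional to a count vector that reduces to $\mathbf 1-e_i$. Reductions act bijectively on phases, so we can arrange $\alpha_i\ne1$ at the end. This gives $W=0$.

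Otherwise the $\mu^r$ are positive and decreasing, and their pivot entries are summable. Their limit is therefore $\lambda(\mathbf 1-e_i)$ for some $i$. If $\lambda>0$, the pivot is eventually $i$ with a constant positive entry, which is impossible. So $\mu^r\to0$. For fixed $r$ and $m/|m|$ close to $\mu$, the same $r$ reductions apply to $m$, and $W\le2|\mu^r||m|$. ∎

### 3.3. The choice of the angle counts

**Theorem 3.4.** *Suppose each agent uses at most $M$ angles. The largest attainable resolution is*

1. *$M$ if all agents use the same angles;*
2. *$M+\lfloor M/(2^{N-1}-1)\rfloor$ for equispaced scans;*
3. *$M+\lfloor M/(N-1)\rfloor$ for arbitrary scans.*

*Proof.* In case 1 all $F_i$ coincide, so $d=m_1$.

In case 3 the upper bound is (2.2). To attain it, take $n=\lfloor NM/(N-1)\rfloor$ angles, numbered from $1$. Let agent $i$ omit those among the first $N\lfloor n/N\rfloor$ whose number is $i$ modulo $N$. Each agent uses $n-\lfloor n/N\rfloor\le M$ angles. If $\sum_iF_ih_i=0$, then at each of the $n$ angles at least $N-1$ terms vanish, so all do. Hence $\mathcal S_n=0$.

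For the upper bound in case 2, assume $d>M$, order the counts increasingly, and put $a_j=d-m_j$. By (2.2), $\sum_ja_j\le d$. Now retain only the agents $l,\dots,N$ and reduce with pivot $l$. The resulting map is injective, has at least $\sum_{j>l}a_j$ unknowns, and takes values in a space of dimension $a_l$. Thus $a_l\ge\sum_{j>l}a_j$ for every $l<N$, and

$$
d\ge\sum_ja_j\ge2^{N-1}a_N\ge2^{N-1}(d-M).
$$

This gives $d-M\le q:=\lfloor M/(2^{N-1}-1)\rfloor$.

For attainment we may assume $q\ge1$. Set $n=M+q\ge2^{N-1}q$ and

$$
a_j=2^{N-1-j}q\ \ (j<N),\qquad a_N=q,\qquad m_j=n-a_j,\qquad \alpha_{N-1}\ne\alpha_N .
$$

Reduce $\mathcal S_n$ with pivots $1,\dots,N-1$ in turn. After pivot $j$, the index $n$ has become $a_j$ and the count of agent $j$ is at least $a_j$. That agent has no unknowns left and can be dropped. In the end only agent $N$ remains, with $F_N=1-\alpha_N/\alpha_{N-1}\ne0$. Hence $\mathcal S_n=0$. ∎

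### 3.4. Stability results

Fix $\kappa\in(0,1/3]$, and call a scan *balanced* at $n$ if $\kappa n\le m_i\le n/\kappa$ for all $i$. Let $G_n(m)$ be the multigraph on $\{0,\dots,n-1\}$ with an $i$-edge from $x$ to $x+m_i$ whenever both are vertices. For an aligned scan, $\partial_n$ is its incidence matrix, so $n\le d$ exactly when $G_n(m)$ is a forest.

For a finite tree $X$, let $\rho(X)$ be the least constant such that

$$
\min_a\sum_{x\in X}(\psi(x)-a)^2\le\rho(X)\,\mathcal E(\psi),\qquad
\mathcal E(\psi):=\sum_{\text{edges }xy}(\psi(x)-\psi(y))^2,
$$

for all real $\psi$. If $X$ has an edge, $\rho(X)^{-1}$ is the spectral gap, which is the squared least singular value of the incidence matrix. Deleting columns shows that $\rho$ does not increase on passing to a subtree. The next lemma is proved in Appendix A.

**Lemma 3.5.** *For a balanced equispaced scan, $K_n\asymp1+\sup_{h\ne0}\|h\|^2/\|\partial_nh\|^2$. If $G_n(m)$ is a forest, then for all phases*

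$$
K_n\asymp1+\max\{\rho(X):X\text{ is a component of }G_n(m)\}.
$$

To describe the components, view the free group on $\gamma_1,\dots,\gamma_N$ as a tree with a $j$-edge from $x$ to $x\gamma_j$. Let $\phi_i$ be the automorphism that fixes $\gamma_i$ and sends $\gamma_j$ to $\gamma_j\gamma_i^{-1}$ for $j\ne i$. For a finite subtree $X$, put

$$
\sigma_i(X)=\phi_i(X)\cup\phi_i(X)\gamma_i .
$$

This set contains the following edges:

$$
\begin{aligned}
&\phi_i(x)\to\phi_i(x)\gamma_i&&\text{an $i$-edge for each }x\in X,\\
&\phi_i(x)\to\phi_i(y)\gamma_i&&\text{a $j$-edge for each $j$-edge }x\to y\text{ of }X,\ j\ne i.
\end{aligned} \tag{3.1}
$$

If $X$ has $E_j$ edges of type $j$, then $\sigma_i(X)$ has $2|X|-E_i$ vertices, and (3.1) lists one edge fewer. So $\sigma_i(X)$ is a subtree with exactly these edges. Moreover, $\sigma_i$ acts on the vector $(|X|-E_j)_j$ by $L_i$.

Define $\phi_v$ and $\sigma_v$ by composition, with the first letter acting first, and set $T_v=\sigma_v(\{1\})$. Since $\sigma_i(gX)=\phi_i(g)\sigma_i(X)$, we obtain

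$$
(N-1)|T_v|=|L_v\mathbf 1|-1,\qquad T_{vv'}=\phi_{v'}(T_v)\,T_{v'} . \tag{3.2}
$$

In particular, $T_{v'}\subseteq T_{vv'}$ and $|T_{vv'}|\le|T_v||T_{v'}|$. The next two lemmas are proved in Appendices B and C.

**Lemma 3.6.** *If $G_n(m)$ is a forest, each of its components is isomorphic to some $T_v$. Conversely, $G_{|T_v|}(L_v\mathbf 1)\cong T_v$ for every word $v$.*

**Lemma 3.7.** *Let $v=i^py$, where $p\ge1$ and $y$ does not begin with $i$. If $\phi_y(\gamma_i)$ has cyclically reduced length $\ell$, then $\rho(T_v)\ge p\,\ell\,|T_v|/54$.*

We therefore need to follow the lengths of cyclic words. Suppose that in a reduced cyclic word, all adjacent pairs with equal exponents have the form $\gamma_l^{\pm2}$ for one index $l$. Let $t$ be the number of such pairs, and let $u_j$ be the number of occurrences of $\gamma_j^{\pm1}$. The one-letter word $\gamma_l$ has $t=u_l=1$.

For $i\ne l$, the map $\phi_i^p$ inserts $\gamma_i^{\mp p}$ into each pair $\gamma_l^{\pm2}$ and replaces each $\gamma_i^{\pm1}$ by $\gamma_i^{\pm(p+1)}$. All other insertions cancel in pairs. The new word is reduced and has the same property with index $i$. Its counts are

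$$
t'=pu_i+(p-1)t,\qquad u_i'=(p+1)u_i+pt,\qquad u_j'=u_j\quad(j\ne i). \tag{3.3}
$$

We let a word act on an arbitrary nonnegative *state* $(t,u)$ by applying (3.3) to its maximal blocks $i^p$ in turn. Since $u_i\le t'\le u_i'$ and $u_i'\ge t+u_i$, the $j$th smallest coordinate of the state never decreases. We call this coordinate *rank* $j$.

**Lemma 3.8.** *Let a positive state on $g$ letters have sorted coordinates $z_1\le\dots\le z_{g+1}$. Put $\Pi=z_1$ if $g=1$ and $\Pi=z_2\cdots z_g$ if $g\ge2$. A word $v$ in these letters multiplies $\Pi$ by a factor $\gtrsim|T_v|$.*

*Proof.* If $g=1$ and $v=i^p$, the factor is at least $p$, while $|T_v|=p+1$.

Let $g\ge2$, take the matrices $L_i$ of size $g$, and set

$$
\mathcal P=\{x\in\mathbb R^g:|x_i|\le u_i\text{ for all }i,\ |\mathbf 1^\top x|\le t\}.
$$

Write $s=\mathbf 1^\top x$. The map $(L_i^{-\top})^p$ sends $x_i$ to $(p+1)x_i-ps$ and $s$ to $px_i-(p-1)s$, and it fixes the other $x_j$. By (3.3), $L_v^{-\top}$ maps $\mathcal P$ into the polytope of the final state.

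The forms $x_1,\dots,x_g,-s$ sum to zero, and any $g$ of them are unimodular coordinates. Drop the one with the largest bound. In the remaining coordinates, $\mathcal P$ lies between the box with half-sides $z_1,\dots,z_g$ and $1/g$ times that box. Thus every hyperplane section of $\mathcal P$ has volume $\lesssim\Pi$. If $\nu\in\{e_1,\dots,e_g,\mathbf 1\}$ is the form with the smallest bound, the section by $\nu^\perp$ has volume $\gtrsim\Pi$.

Since $\det L_v=1$, the map $L_v^{-\top}$ multiplies volumes in $\nu^\perp$ by $\|L_v\nu\|/\|\nu\|$. So $\Pi$ grows by a factor $\gtrsim\|L_v\nu\|$. If $\nu=\mathbf 1$, then (3.2) completes the proof.

If $\nu=e_j$, write $v=v'v''$, where $v'$ avoids $j$ and $v''$ is empty or begins with $j$. During $v'$, the coordinate $u_j$ remains smallest. The product $\Pi$ for the other $g-1$ letters consists of factors of our $\Pi$, and the remaining factors do not decrease. By induction, $\Pi$ grows by $\gtrsim|T_{v'}|$. During $v''$ it grows by $\gtrsim\|L_{v''}e_j\|\gtrsim|T_{v''}|$, because $L_je_j=\mathbf 1\ge\frac12L_j\mathbf 1$. Multiplying the two bounds proves the lemma. ∎

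The following refinement lets us use only every second rank.

**Lemma 3.9.** *Consider a positive state on $k\le N$ letters, and let $\zeta_1\le\dots\le\zeta_{k+1}$ be the logarithms of its coordinates. Let $\omega_j\ge0$ be weights such that any $r\ge2$ consecutive ones have sum at least $\max\{1,r-2\}$. Then a word $v$ in these letters increases $\sum_j\omega_j\zeta_j$ by at least $\log|T_v|-O(1)$.*

*Proof.* The initial and final values of the $\zeta_j$ cut the real line into $O(1)$ *cells*: these points and the open intervals between them. A rank that ever lies in an open cell $J$ crosses all of $J$. The ranks that cross $J$ are consecutive.

If exactly two ranks cross $J$, call the lower one *marked in $J$*. If at least three do, mark all but the lowest and the highest. By the hypothesis on the weights, the increase in $\sum_j\omega_j\zeta_j$ is at least the *marked distance*, meaning the total distance that ranks travel in cells where they are marked.

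We split $v$ into $O(1)$ pieces $v'$, each contributing a marked distance of at least $\log|T_{v'}|-O(1)$. Submultiplicativity of $|T_v|$ then proves the lemma.

A single block $i^p$ is such a piece. This is trivial for $p=1$. For $p\ge2$, two consecutive ranks pass each level between $\log(t+u_i)$ and $\log((p-1)(t+u_i))$. In every open cell, at least one of two consecutive crossing ranks is marked. The contribution is thus at least $\log(p-1)$.

Call a block *exceptional* if some rank changes cell during it, or if $\log t$ and $\log u_i$ start in different cells. There are $O(1)$ blocks of the first kind, since ranks never decrease. In any other exceptional block, the pair $(\log t,\log u_i)$ occupies the same two cells before and after. As $u_i\le t'\le u_i'$, the coordinate $\log t$ moves from the higher cell to the lower one. It can move to a higher cell only in a block of the first kind. So there are $O(1)$ exceptional blocks, and we make each of them a piece.

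The other pieces are the maximal runs of nonexceptional blocks. During a run, $\log t$ stays in one cell $J$, which is open because $u_i'>u_i$. The set of letters $i$ with $\log u_i\in J$ is fixed and contains every letter of the run. Together with $t$, these letters occupy fixed consecutive ranks.

If the run has more than one block, there are at least two such letters. The ranks in their product $\Pi$ are then all marked in $J$, and Lemma 3.8 gives the required contribution. ∎

Set $H=\lceil N/2\rceil$ and $\beta_N=2^H/(2^H-1)$.

**Proposition 3.10.** *Every nonempty word $v$ in $N$ letters satisfies $\rho(T_v)\gtrsim|T_v|^{\beta_N}$.*

*Proof.* Lemma 3.7 covers words in one letter. Since $\beta_N$ is nonincreasing, we may assume that all $N$ letters occur and first appear in the order $1,\dots,N$. Write $v=v_1\cdots v_N$, where $v_k$ begins at the first occurrence of $k$. Put $y_k=\log|T_{v_k}|$ and $x_k=\sum_{j<k}y_j$.

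Start from the state with all $N+1$ coordinates equal to $1$. In stage $k$, apply $v_k$ and then divide $u_{k+1},\dots,u_N$ by $e^{y_k}$. While $v_k$ acts, these $a=N-k$ unused coordinates equal $e^{-x_k}$ and occupy the lowest $a$ ranks. With $\zeta_j$ the sorted logarithms of all coordinates, consider

$$
\Psi=\zeta_2+2\zeta_4+4\zeta_6+\dots+2^{H-1}\zeta_{2H}.
$$

Any $r\ge2$ consecutive ranks above $a$ have total weight at least

$$
2^{\lfloor a/2\rfloor}\bigl(2^{\lfloor r/2\rfloor}-1\bigr)\ge2^{\lfloor a/2\rfloor}\max\{1,r-2\}.
$$

By Lemma 3.9, $v_k$ increases $\Psi$ by at least $2^{\lfloor a/2\rfloor}y_k-O(1)$. The division then decreases $\Psi$ by $(2^{\lfloor a/2\rfloor}-1)y_k$. At the end, therefore,

$$
\Psi\ge\sum_ky_k-O(1)\ge\log|T_v|-O(1).
$$

The weights sum to $2^H-1$, so some final coordinate is $\gtrsim|T_v|^{1/(2^H-1)}$.

We now bound the final coordinates from above. By linearity, the final state is a sum of $N+1$ contributions: one from the initial $t$, and one from each value $u_k=e^{-x_k}$ at the first use of $k$. Write $v_k\cdots v_N=k^py$ with $p$ maximal. After the block $k^p$, the $k$th contribution has

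$$
(t,u_k)=e^{-x_k}(p,p+1)\le2pe^{-x_k}(1,1),
$$

and its other coordinates vanish. Here $(1,1)$ is the state of the cyclic word $\gamma_k$. If $\ell$ is the cyclically reduced length of $\phi_y(\gamma_k)$, each final coordinate of this contribution is at most

$$
2p\,\ell\,e^{-x_k}\le\frac{108\,\rho(T_{k^py})}{e^{x_k}|T_{k^py}|}\le\frac{108\,\rho(T_v)}{|T_v|},
$$

by Lemma 3.7 and (3.2). After the first block, the contribution of the initial $t$ is dominated by that of $u_1$. Thus every final coordinate is $\lesssim\rho(T_v)/|T_v|$. Comparing the two bounds proves the proposition. ∎

The exponent is attained by iterated combs, constructed in Appendix D.

**Lemma 3.11.** *For every integer $p\ge1$ there is a word $v$ with $|T_v|\asymp p^{2^H-1}$ and $\rho(T_v)\lesssim p^{2^H}$, such that all entries of $L_v\mathbf 1$ lie between $|T_v|/3$ and $(1-2^{-N})|T_v|$.*

By (2.2), resolution $n$ requires at least $(N-1)n$ projections. We can now give the cost of approaching this number.

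**Theorem 3.12.** *Let $N\ge2$ and $0<\epsilon\le1$. There is $C=C(N,c,\kappa)$ such that the following hold.*

1. *Every aligned scan that is balanced at $n$ and has $|m|\le(1+\epsilon)(N-1)n$ satisfies $K_n\ge C^{-1}\epsilon^{-\beta_N}$.*
2. *For every $n\ge C\epsilon^{-2}$, there are counts with $n/3\le m_i<n$ and $|m|\le(1+\epsilon)(N-1)n$ such that $K_n\le C\epsilon^{-\beta_N}$ for every equispaced scan with these counts.*

*Proof.* In part 1, $K_n=\infty$ unless $G_n(m)$ is a forest. If it is a forest, its number of components is

$$
n-\sum_i\max\{n-m_i,0\}\le|m|-(N-1)n\le(N-1)\epsilon n .
$$

Some component has at least $1/((N-1)\epsilon)$ vertices. Lemmas 3.5 and 3.6 and Proposition 3.10 give the bound.

For part 2, take the least $p$ in Lemma 3.11 with $S:=|T_v|\ge3/\epsilon$. Then $S\lesssim1/\epsilon$. For $n\ge2^NS^2$, put $r=\lceil n/S\rceil$ and $m=rL_v\mathbf 1$. We have $n/3\le m_i\le(1-2^{-N})(n+S)<n$ and

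$$
|m|=r\bigl((N-1)S+1\bigr)\le(1+1/S)^2(N-1)n\le(1+\epsilon)(N-1)n .
$$

Sorting vertices by residue modulo $r$ shows that $G_{rS}(m)$ consists of $r$ copies of $T_v$. It contains $G_n(m)$, so Lemma 3.5 gives $K_n\lesssim S^{\beta_N}$ for all phases. ∎

*Remark 3.13.* Theorem 3.12 gives the best guarantee that depends on the counts alone. Its lower bound holds for all phases whenever $G_n(m)$ is a forest. When the graph has cycles, tuning the starting angles on the scale $1/n$ can do better. Indeed, replacing $(m,n)$ by $(rm,rn)$ at fixed phases replaces $\partial_n$ by $r$ copies of itself. Thus the counts $(4r,6r,7r,7r)$ from Theorem 3.4, with fixed phases and $\alpha_3\ne\alpha_4$, have no redundancy and bounded $K_{8r}$.

## 4. Worked Examples

The experiments in [5] use $N=4$ and up to $175$ angles per agent. The following values are exact evaluations of Algorithm 3.1.

| Counts | Phases | Cutoffs | Resolution |
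|---|---|---|---|
| $175,175,175,175$ | aligned | $175,175,175$ | $175$ |
| $175,175,175,175$ | not all equal | $175,175,350$ | $175$ |
| $172,173,174,175$ | aligned | $174,175,344$ | $174$ |
| $100,150,175,175$ | aligned | $175,200,200$ | $175$ |
| $100,150,175,175$ | $\alpha_3\ne\alpha_4$ | $200,200,200$ | $200$ |
| $25,25,25,25$ | aligned | $25,25,25$ | $25$ |
| $15,23,27,29$ | aligned | $31,31,31$ | $31$ |

Interleaving four scans of equal size does not improve the resolution. The fifth row uses $100$ fewer projections than the first and resolves $25$ more degrees. By Theorem 3.4, it is optimal among equispaced scans with at most $175$ angles per agent, whereas arbitrary angles reach $233$. The last row attains $31$ with $94$ projections and needs no tuning of the starting angles.

## 5. Conclusions

The multimodality constraint adds resolution when the agents use suitably different angle counts. We computed this resolution for every equispaced scan, found its maximum under a per-agent budget, and determined the optimal noise exponent of aligned scans for every number of modalities.

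The results concern the continuous Radon transform and polynomial degree as the measure of resolution. They do not cover pixel discretizations, or the extra information that nonnegativity provides when the images vanish on large regions. Couplings by several linear constraints are a further open case.

## Appendix A. Proof of Lemma 3.5

By (2.1), both quadratic forms in $K_n$ split over the degrees $k<n$. Rescale the images as in Lemma 2.1, which changes the forms by factors depending only on $c$. In degree $k$, the quotient becomes

$$
\frac{n\sum_i\|p_i\|^2}{\sum_im_i\|p_i\bmod F_i\|^2},\qquad
p\in\mathcal L:=\Bigl\{p:\deg p_i\le k,\ \sum_ip_i=0\Bigr\},
$$

by Parseval's identity on the roots of $F_i$.

Reduction modulo $F_i$ has orthogonal rows, and its nonzero rows have squared norm between $1$ and $\lceil1/\kappa\rceil$. The quotient is therefore comparable to $\|p\|^2/\operatorname{dist}(p,\mathcal D)^2$, where $\mathcal D$ consists of the tuples $(F_ih_i)$ of degree at most $k$. If $\mathcal D=0$, this ratio is $1$. Otherwise, symmetry of the least angle between two subspaces gives

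$$
\min_{0\ne p\in\mathcal L}\frac{\operatorname{dist}(p,\mathcal D)^2}{\|p\|^2}
=\min_{0\ne q\in\mathcal D}\frac{\operatorname{dist}(q,\mathcal L)^2}{\|q\|^2}
=\min_{h\ne0}\frac{\|\partial_{k+1}h\|^2}{N\sum_i\|F_ih_i\|^2}.
$$

Expanding $1/F_i$ as a geometric series shows that $\|h_i\|\le\lceil1/\kappa\rceil\|F_ih_i\|$, and clearly $\|F_ih_i\|\le2\|h_i\|$. Since $\partial_{k+1}$ is a restriction of $\partial_n$, the first assertion follows.

Each column of $\partial_n$ has the entries $-\alpha_i$ and $1$ at the ends of an edge of $G_n(m)$. In a forest, we can work outward from a root of each component and remove the phases by multiplying rows and columns by numbers of modulus one. This yields the incidence matrix and proves the second assertion. ∎

## Appendix B. Proof of Lemma 3.6

Let $\chi_m$ be the homomorphism from the free group to $\mathbb Z$ with $\chi_m(\gamma_j)=m_j$. We show by induction on $n$ that each component is the isomorphic image of some $T_v$ under a map $x_0+\chi_m$. For isolated vertices, take $v$ empty.

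Let $m_i<n$ be a smallest count, and let $m=L_im'$. By Lemma 3.1, $G'=G_{n-m_i}(m')$ is a forest, so it has no loops and $m'>0$. For each component $C$ of $G'$, put $\widehat C=C\cup(C+m_i)$.

These sets are disjoint, since vertices $x$ and $x-m_i$ of $G'$ are adjacent. Every edge of $G_n(m)$ lies in one of them. Indeed, an $i$-edge starts at a vertex of $G'$, and a $j$-edge $x\to x+m_j$ comes from the edge $x\to x+m_j'$ of $G'$.

By induction, $C=x_0+\chi_{m'}(T_v)$. Since $\chi_m\circ\phi_i=\chi_{m'}$, we have $\widehat C=x_0+\chi_m(T_{vi})$. Thus $\widehat C$ is connected, and hence a component. The map $x_0+\chi_m$ preserves the types and directions of edges, so it sends paths without backtracking to walks without backtracking. As $G_n(m)$ is a forest, the map is injective on $T_{vi}$. It is therefore an isomorphism onto $\widehat C$.

For the converse, assume $G_{|T_v|}(L_v\mathbf 1)\cong T_v$ by such a map, and take $m=L_{vi}\mathbf 1$ and $n=|T_{vi}|=|T_v|+m_i$. By Lemma 3.1, $G_n(m)$ is a forest. The argument above gives a component isomorphic to $T_{vi}$, which contains all $n$ vertices. ∎

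## Appendix C. Proof of Lemma 3.7

Put $g=\phi_y(\gamma_i)$ and $\Delta=|L_y(\mathbf 1-e_i)|/(N-1)$. By (3.2), for every $r\ge0$,

$$
T_{i^ry}=\bigcup_{l=0}^rg^lT_y,\qquad |T_{i^ry}|=|T_y|+r\Delta .
$$

Letting $r\to\infty$ shows that $T_y$ meets exactly $\Delta$ orbits of left multiplication by $g$. Choose a set $Y\subseteq T_y$ of representatives. Its translates $g^lY$ are pairwise disjoint.

We have $|T_y|\le2\Delta$. This is clear if $y$ is empty. If $y$ begins with $j\ne i$, it follows from $L_j\mathbf 1\le2L_j(\mathbf 1-e_i)$. Consequently $|T_v|\le(p+2)\Delta$.

The element $g$ translates a line in the free-group tree, its axis, by $\ell$ edges. Let $\psi(x)\in\mathbb Z$ be the position of the point of the axis nearest to $x$, oriented so that $\psi(gx)=\psi(x)+\ell$. Let $a$ be an integer median of $\psi$ on $Y$, and put $q=\lfloor p/3\rfloor$.

The translates with $0\le l\le q$ contain at least $(q+1)\Delta/2\ge|T_v|/9$ points with $\psi\le a+q\ell$. The same lower bound holds for the number of points with $\psi\ge a+(p-q)\ell$ in the translates with $p-q\le l\le p$. The two thresholds differ by $\Lambda=(p-2q)\ell\ge p\ell/3$.

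Truncate $\psi$ at these thresholds. The result changes by one across at most $\Lambda$ edges and is constant across all others, so its energy is at most $\Lambda$. Its sum of squared deviations from any constant is at least $|T_v|\Lambda^2/18$. Hence $\rho(T_v)\ge|T_v|\Lambda/18\ge p\,\ell\,|T_v|/54$. ∎

## Appendix D. Proof of Lemma 3.11

We use two estimates. First,

$$
\rho(\sigma_iX)\le6N\rho(X)+2. \tag{D.1}
$$

By (3.1), $\phi_i$ sends each edge of $X$ to a path of at most two edges in $\sigma_iX$, and each edge is used by at most $N$ such paths. So $\mathcal E(\psi\circ\phi_i)\le2N\mathcal E(\psi)$. The $i$-edges in (3.1) also give

$$
\sum_{\sigma_iX}(\psi-a)^2\le3\sum_X(\psi\circ\phi_i-a)^2+2\mathcal E(\psi),
$$

and (D.1) follows.

Second, let $X'$ be obtained by attaching a path of $q$ edges to every vertex of $X$. Comparing each vertex with the base of its path and using the Cauchy–Schwarz inequality gives

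$$
\rho(X')\le2(q+1)\rho(X)+2q^2. \tag{D.2}
$$

Suppose $X$ has no edges of types $i$ and $j$, where $i\ne j$. By (3.1), $\sigma_jX$ has $2|X|$ vertices, and each has only outgoing or only incoming edges. Applying $\sigma_i^q$ replaces each vertex by a path of $q$ edges, with outgoing edges attached at its first vertex and incoming edges at its last. Thus $\sigma_i^q\sigma_jX$ is isomorphic to $\sigma_jX$ with a pendant path at every vertex.

Now put $q_l=p^{2^{l-1}}$ and consider the word

$$
v_0=1^{q_1}\;2\;3^{q_2}\;4\;\cdots\;(2H-1)^{q_H},
$$

which uses $2H-1\le N$ letters. Its tree has $2^{H-1}\prod_l(q_l+1)\asymp p^{2^H-1}$ vertices. Since $q_l=q_{l-1}^2$, induction with (D.1) and (D.2) gives $\rho\lesssim q_l^2$ after the block of length $q_l$. Hence $\rho(T_{v_0})\lesssim p^{2^H}$.

Let $v$ be $v_0$ followed by the letters $2,3,\dots,N,1$. Each letter at most doubles the size, so by (D.1) both estimates persist.

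It remains to bound the entries $|T_v|-E_j$ of $L_v\mathbf 1$. By (3.1), $E_j$ is the size of the tree just before the last use of $j$. Thus $E_j\ge2^{-N}|T_v|$, which gives the upper bound.

For the lower bound, let $X$ be the tree before the final letter $1$. It has more $N$-edges than $1$-edges, so $b:=|X|-E_1(X)\ge|X|/2$. Every entry of $L_v\mathbf 1$ is at least $b$, and $|T_v|=|X|+b\le3b$. ∎
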